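\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{fullpage}
\usepackage[round,comma]{natbib}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Left}{\mathsf{Left}}
\newcommand{\Right}{\mathsf{Right}}

\begin{document}

\title{When can a cluster tree be estimated?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The available guarantees for estimating the cluster tree of a density assume
uniform continuity, or geometric conditions on the level sets. We determine
how much regularity the problem needs. We first extend Hartigan's tree to all
densities on $\R^d$. For $d \geq 2$, and the class of densities whose $L^p$
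modulus of continuity is $O(\omega)$, we then show that every cluster can be
recovered up to a vanishing fraction of the sample if and only if
$\int_0^1 \omega(t)\, t^{-1-1/p}\, dt < \infty$. This criterion does not involve
the dimension. It covers unbounded and discontinuous densities, and every
density of finite Fisher information. The estimator is a polynomial-time
linkage procedure in which only a few sample points are allowed to connect
others. Robust single linkage and $k$-nearest neighbor trees do not attain the
criterion. Finally, our estimator is consistent for every density on the line,
whereas in higher dimension no procedure is consistent even for all bounded
$C^\infty$ densities.
\end{abstract}

\section{Introduction}

In density-based clustering, the clusters of a density $f$ on $\R^d$ are the
connected components of its upper level sets. As the level varies they form the
\emph{cluster tree} of $f$. \citet{H81} asked whether single linkage converges
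to this tree, and found that it does not when $d \geq 2$. \citet{CDKL14} showed
that two simple procedures do: robust single linkage, and a tree built on the
$k$-nearest neighbor graph. Their consistency result is for continuous
densities of compact support.

Other basic problems of nonparametric statistics need no such assumption.
Nearest neighbor classification is consistent for every distribution on $\R^d$
\citep{S77}, and every density can be estimated in $L^1$ \citep{DG85}. Is the
same true of the cluster tree? If not, where is the boundary, and do the
standard algorithms reach it?

We begin by defining the tree of an arbitrary density, in a way that depends
only on the distribution (Definition~\ref{defn:cluster}). We then give an
estimator, \emph{landmark linkage} (Figure~\ref{fig:alg}), with a finite-sample
guarantee that holds for every density (Theorem~\ref{thm:finite}). Say that a
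procedure is \emph{consistent in mass} if each true cluster appears in its
output up to $o(n)$ of the $n$ sample points. Our main result
(Theorem~\ref{thm:main}) concerns the densities with
$\|f(\cdot+v)-f\|_p = O(\omega(\|v\|))$. In any dimension $d \geq 2$,
consistency in mass is possible on this class if and only if
\begin{equation}
\int_0^1 \frac{\omega(t)}{t^{1+1/p}}\, dt \ < \ \infty ,
\label{eq:dini}
\end{equation}
and landmark linkage achieves it whenever it is possible.

Condition \eqref{eq:dini} is the classical test for the continuity of a
function of \emph{one} variable. For densities with $s$ derivatives in $L^p$ it
reads $sp > 1$, whereas continuity on $\R^d$ needs $sp > d$. On this scale we
obtain a complete picture (Corollary~\ref{cor:besov}).

\begin{center}
\begin{tabular}{l|ccc}
& $sp \leq 1$ & $1 < sp \leq d$ & $sp > d$ \\ \hline
Some procedure is consistent in mass & no & yes & yes \\
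Some procedure is Hartigan consistent & no & no & yes \\
Robust single linkage is consistent in at least one sense & no & no & yes
\end{tabular}
\end{center}

The reason the dimension drops out is as follows. Two kinds of feature can
change the tree while carrying almost no mass: a thin bridge across a valley,
and a thin wall through a cluster. Linkage algorithms accept any bridge as soon
as they can resolve it. At that scale they cannot tell whether it is cut by a
wall, and walls across thin bridges are cheap in any norm that does not force
continuity. Landmark linkage accepts a bridge only if it is crossed by a
segment between two of a small number of random points, and it inspects those
segments at a far finer resolution. It can be misled only by a wall of
appreciable area, and the cost of such a wall is determined by its
one-dimensional profile.

Our lower bounds show that when thin walls are affordable, every procedure can
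be made to alternate forever between two incompatible trees. This conclusion
does not depend on how the tree of a discontinuous density is defined. The same
argument shows that Hartigan's problem has no solution on the class of all
bounded $C^\infty$ densities (Theorem~\ref{thm:smooth}).

\section{Definitions and previous work}

Throughout, $f$ is a Borel probability density on $\R^d$ and
$X_n = \{x_1,\ldots,x_n\}$ is an i.i.d.\ sample from it. We write $|S|$ for
Lebesgue measure, $f(S)$ for $\int_S f$, $B(z,r)$ for a closed ball, $v_d$ for
$|B(0,1)|$, and $[x,y]$ for a line segment. The ball average
$f_r(z) = f(B(z,r))/(v_d r^d)$ is a continuous function of $z$.

\subsection{The cluster tree of an arbitrary density}

The components of a level set can be changed at will by altering $f$ on a null
set. The following quantity is more stable. Define the \emph{height} of a
segment, and its smoothed version, by
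$$
w(x,y) \ = \ \operatorname*{ess\,inf}_{0 \leq t \leq 1} f((1-t)x+ty),
\qquad
w_r(x,y) \ = \ \min_{z \in [x,y]} f_r(z).
$$

\begin{lemma}
For every density, $w_r(x,y) \to w(x,y)$ as $r \to 0$, for almost every pair
$(x,y)$. In particular $w$ is determined almost everywhere by the distribution,
and $w(x,y) \leq \min(f(x),f(y))$ almost everywhere.
\label{lemma:heights}
\end{lemma}
\begin{proof}
Fix $u \in \R^d$ and put $W(x) = w(x,x+u)$. This function is integrable, being
at most $\int_0^1 f(x+tu)\,dt$. Fix $x$. By Fubini's theorem, for almost every
$t \in [0,1]$ we have $f(x+v+tu) \geq W(x+v)$ for almost every $v$. Averaging
over $v \in B(0,r)$ shows that $f_r(x+tu)$ is at least the mean of $W$ on
$B(x,r)$. By continuity this holds for every $t \in [0,1]$. Hence
$\liminf_{r\to 0} w_r(x,x+u) \geq W(x)$ at each Lebesgue point of $W$.

In the other direction, $f_r \to f$ outside a null set. For almost every $x$,
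the point $x+tu$ avoids this set for almost every $t$. For such $t$ we have
$\limsup_{r \to 0} w_r(x,x+u) \leq f(x+tu)$, and so the $\limsup$ is at most
$W(x)$. The last claim follows from $w_r(x,y) \leq \min(f_r(x), f_r(y))$.
\end{proof}

\begin{defn}
Fix $\lambda > 0$. Let $N(x) = \{y : w(x,y) > \lambda\}$ and
$V_\lambda = \{x : |N(x)| > 0\}$. A measurable set $S$ is
\emph{$\lambda$-closed} if $w \leq \lambda$ almost everywhere on
$S \times S^c$. A \emph{cluster at level $\lambda$} is a $\lambda$-closed subset
of $V_\lambda$ of positive measure that is minimal, up to null sets, with these
properties.
\label{defn:cluster}
\end{defn}

These clusters form a hierarchy that extends the usual one. The proof is in the
appendix.

\begin{lemma}
For every density $f$ and every $\lambda > 0$:
\begin{enumerate}
\item[(a)] Up to a null set, $V_\lambda$ is the disjoint union of the countably
many clusters at level $\lambda$. Almost every pair with $w(x,y) > \lambda$ lies
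in a common cluster.
\item[(b)] If $0 < \lambda' < \lambda$, each cluster at level $\lambda$ lies, up
to a null set, in one cluster at level $\lambda'$.
\item[(c)] If $f$ is continuous, the clusters are the connected components of
$\{f > \lambda\}$. If $d \geq 2$ and $f$ is continuous away from the origin,
they are the components of $\{z \neq 0 : f(z) > \lambda\}$.
\item[(d)] If $f$ is in the Sobolev space $W^{1,1}$, then $S$ is
$\lambda$-closed if and only if $(f-\lambda)_+ 1_S \in W^{1,1}$.
\end{enumerate}
\label{lemma:tree}
\end{lemma}
Part (d) is not used later. It shows that for Sobolev densities the definition
has an equivalent form that makes no mention of straight lines.

\subsection{Notions of convergence and previous work}

A \emph{procedure}, possibly randomized, maps $X_n$ to a family of subsets of
$X_n$, any two of which are nested or disjoint. Call two clusters at level
$\lambda$ \emph{separated} if they lie in different clusters at some level
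$\lambda' \in (0,\lambda)$.

\begin{defn}
A procedure is \emph{Hartigan consistent} at $f$ if for any two separated
clusters $C, C'$, with probability tending to one, its output has disjoint
members containing $C \cap X_n$ and $C' \cap X_n$. It is \emph{consistent in
mass} at $f$ if for every cluster $C$, at every level,
$$
\min_{\widehat C}\ \frac{1}{n}\, \#\big(\widehat C \,\triangle\, (C \cap X_n)\big)
\ \to \ 0 \quad \mbox{in probability,}
$$
where $\widehat C$ ranges over the output.
\end{defn}

Hartigan consistency is usually stated for two components of
$\{f \geq \lambda\}$. For continuous $f$ that version implies ours. For
uniformly continuous $f$ the two agree, because the level sets are compact and
a decreasing intersection of compact connected sets is connected. Consistency
in mass is in the spirit of the fractional consistency of \citet{H81} and
\citet{P95}, but asks that the recovered fraction tend to one.

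Let $r_k(z)$ be the radius of the smallest ball around $z$ that contains $k$
sample points. The procedures of \citet{CDKL14}, which build on \citet{CD10} and
\citet{KV11}, keep at scale $r$ the sample points with $r_k \leq r$. \emph{Robust
single linkage} joins two such points $x,y$ if $\|x-y\| \leq \alpha r$. The
\emph{$k$-NN trees} join them if $\|x-y\|$ is at most $\alpha$ times the
smaller, or the larger, of $r_k(x)$ and $r_k(y)$. Here $1 \leq \alpha \leq 2$.
\citet{EBW15} strengthened the convergence of robust single linkage to the
merge distortion metric, and \citet{WLR19} found minimax rates for H\"older
densities.

The closest work without continuity is that of \citet{S15} and \citet{SST23}.
They define level sets as supports of measures, which also removes the
dependence on null sets, and they obtain consistency and rates under conditions
on the separation and thickness of the components. Their level sets are closed,
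so two regions that touch at a point form one cluster; for us they form two.
\citet{RW10} and \citet{C19} treat singular distributions by smoothing, and
\citet{TSS15} and \citet{AC24} give axiomatic definitions of the tree. We know
of no earlier necessary and sufficient regularity condition for estimating it.

Several of our tools are borrowed. Weighting a segment by the minimum of a
density estimate along it is the generalized single linkage of \citet{SN10}.
Definition~\ref{defn:cluster} applies to $w$ the notion of a component of a
graphon \citep{J08,EBW16}. The growth argument of
Section~\ref{sec:connectedness} is adapted from the analysis of probabilistic
roadmaps by \citet{HLM99}. For \eqref{eq:dini} in one dimension, see
\citet{GR74}. Alternating constructions are a standard way to rule out
consistent tests; see \citet{LS60} and \citet{DL02} for such impossibility
results.

\section{Algorithm and results}

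\begin{figure}
\framebox[6.5in]{
\begin{minipage}[t]{6in}
\noindent
{\bf Landmark linkage}
\begin{enumerate}
\item For sample points $x,y$, define $\ell(x,y) = \max_{z \in [x,y]} r_k(z)$.
\item Let $M = m + m^3$. The \emph{landmarks} are $x_1,\ldots,x_M$. The first
$m$ of them are \emph{anchors} and the rest are \emph{relays}. For every other
sample point $x$, let $a(x)$ be an anchor minimizing $\ell(x,\cdot)$.
\item For each $r > 0$, form a graph $G_r$ on $X_n$:
\begin{enumerate}
\item Join landmarks $x$ and $y$ if $\ell(x,y) \leq r$.
\item Join a non-landmark $x$ to $a(x)$ if $\ell(x,a(x)) \leq r$.
\end{enumerate}
\item Output the connected components of the graphs $G_r$.
\end{enumerate}
\end{minipage}
}
\caption{The estimator. Its parameters are integers $k \leq n$ and $m$, with
$m+m^3 \leq n-2$.}
\label{fig:alg}
\end{figure}

The algorithm is shown in Figure~\ref{fig:alg}. The parameter $k$ sets the
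resolution at which valleys are detected, while $m$ limits how narrow a
connection can be and still be accepted. A point that is not a landmark has at
most one edge, so it never links two others. The graphs $G_r$ increase with
$r$, and the output is a hierarchy.

The running time is polynomial in $n$ and $d$. Along a segment, the squared
distances to the sample points are convex quadratics with a common leading
coefficient. The maximum defining $\ell$ is therefore attained at an endpoint
or at one of their $O(n^2)$ crossings.

\subsection{Two measures of salience}

Let $X, Y, Z_1, Z_2, \ldots$ be independent draws from $f$. The first quantity
we need is the chance that smoothing misjudges a random segment:
$$
\kappa_\epsilon(r) \ = \ \P\big(|w_r(X,Y) - w(X,Y)| > \epsilon\big).
$$
The second measures how many random points are needed to traverse a cluster. A
\emph{$j$-chain} is a sequence $X, Z_{i_1}, \ldots, Z_{i_t}, Y$ with $t \geq 1$
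and all indices at most $j$. Its height is the least value of $w$ on
consecutive terms. Let $\gamma_{\lambda,\epsilon}(j)$ be the probability that
$X$ and $Y$ lie in a common cluster at level $\lambda$, and yet no $j$-chain has
height greater than $\lambda+4\epsilon$.

\begin{lemma}
For every density, $\kappa_\epsilon(r) \to 0$ as $r \to 0$ for each
$\epsilon>0$. For each $\lambda > 0$, $\gamma_{\lambda,\epsilon}(j) \to 0$ as
$j \to \infty$ and $\epsilon \to 0$.
\label{lemma:salience}
\end{lemma}
The first claim is immediate from Lemma~\ref{lemma:heights}. The second is
proved in Section~\ref{sec:connectedness}.

\subsection{Consistency and its limits}

Density level $\lambda$ corresponds to the radius
$r(\lambda) = (k/(n v_d \lambda))^{1/d}$. The following bound on the chance of
misclassifying a pair of points makes no assumption about $f$.

\begin{thm}
There is an absolute constant $C_0$ with the following property. Let $f$ be any
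density, let $\lambda,\epsilon > 0$ and $0 < \delta < 1$, and suppose
$k \geq C_0 (2+\lambda/\epsilon)^2\, d \log n \, \log^2(2/\delta)$. Put
$r = r(\lambda+2\epsilon)$, $X = x_{n-1}$ and $Y = x_n$.
\begin{enumerate}
\item \emph{Separation.} The probability that $X,Y$ are connected in $G_r$ but
are not in a common cluster at level $\lambda$ is at most
$\delta + (M+2)^2 \kappa_\epsilon(r)$. If $d = 1$, it is at most
$\delta + \kappa_\epsilon(r)$.
\item \emph{Connectedness.} For each $j \leq m$, the probability that $X,Y$ are
in a common cluster at level $\lambda$ but are not connected in $G_r$ is at most
$\delta + \gamma_{\lambda,\epsilon}(j) + (j+2)^2 \kappa_\epsilon(r) + 1/m$.
\end{enumerate}
\label{thm:finite}
\end{thm}

In asymptotic statements we always assume
\begin{equation}
k/\log n \to \infty, \qquad k/n \to 0, \qquad m \to \infty, \qquad m^3/n \to 0 .
\label{eq:params}
\end{equation}

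\begin{cor}
Under \eqref{eq:params}, landmark linkage is:
\begin{enumerate}
\item[(a)] consistent in mass at every density on $\R$;
\item[(b)] consistent in mass at any given density $f$ on $\R^d$, provided
$m \leq m_n^*$ for a certain sequence $m_n^* \to \infty$ depending on $f$ and
$k$;
\item[(c)] consistent in both senses at every uniformly continuous density.
\end{enumerate}
\label{cor:general}
\end{cor}

In view of (b), the issue is whether one procedure can serve a whole class. A
\emph{modulus} is a continuous, concave, nondecreasing function $\omega$ on
$[0,\infty)$ that vanishes exactly at $0$. For $1 \leq p < \infty$, define
$$
\F(p,\omega) = \Big\{ \mbox{densities $f$} :\
\sup_{v \neq 0} \frac{\|f(\cdot+v)-f\|_p}{\omega(\|v\|)} < \infty \Big\},
\qquad
\Omega(r) = \int_0^r \frac{\omega(t)}{t^{1+1/p}}\, dt .
$$
This class contains all compactly supported $C^\infty$ densities. We do not
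assume that its members are bounded, or place any condition on their tails or
on the number and shape of their clusters.

\begin{thm}
Let $d \geq 2$. Some procedure is consistent in mass throughout $\F(p,\omega)$
if and only if $\Omega(1) < \infty$. More precisely:
\begin{enumerate}
\item[(a)] If $\Omega(1) < \infty$, landmark linkage is consistent in mass
throughout $\F(p,\omega)$ whenever \eqref{eq:params} holds and
$m = O\big(\log (1/\Omega((k/n)^{1/d}))\big)$.
\item[(b)] If $\Omega(1) = \infty$, take any procedure that is consistent, in
either sense, at all compactly supported $C^\infty$ densities. It is consistent
in neither sense at some $f \in \F(p,\omega)$ that is bounded, compactly
supported, and $C^\infty$ away from one point.
\end{enumerate}
\label{thm:main}
\end{thm}

The case $p=1$, $\omega(t)=t$ shows that bounded variation is not enough. On
the other hand, finite Fisher information, meaning $\sqrt f \in W^{1,2}$, is
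enough in every dimension. Indeed, Sobolev's inequality gives
$\sqrt f \in L^q$ for some $q > 2$. Then
$\nabla f = 2\sqrt f\, \nabla \sqrt f$ lies in $L^p$ for some $p > 1$, and (a)
applies with $\omega(t) = t$.

Local smoothness cannot take the place of an integral condition.

\begin{thm}
If $d \geq 2$, no procedure is Hartigan consistent at all bounded $C^\infty$
densities on $\R^d$, and none is consistent in mass at all of them.
\label{thm:smooth}
\end{thm}

The next result explains why we need both a different notion of consistency and
a different algorithm. Recall that the Besov space $B^s_{p,\infty}$ consists of
the $f \in L^p$ whose $q$th differences satisfy
$\|\Delta_v^q f\|_p = O(\|v\|^s)$, for an integer $q > s$.

\begin{thm}
Let $d \geq 2$, and let $\mathcal B$ be the set of densities that belong to
$B^{d/p}_{p,\infty}$ for every $1 \leq p < \infty$.
\begin{enumerate}
\item[(a)] No procedure is Hartigan consistent throughout $\mathcal B$.
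\item[(b)] There is an $f \in \mathcal B$ at which robust single linkage and the
$k$-NN trees are consistent in neither sense, for every $1 \leq \alpha \leq 2$
and every $k$ as in \eqref{eq:params}. If $d \geq 4$, the same happens at a
bounded $C^\infty$ density of finite Fisher information.
\end{enumerate}
\label{thm:middle}
\end{thm}

\begin{cor}
Let $d \geq 2$, $s > 0$ and $1 \leq p < \infty$. On the densities in
$B^s_{p,\infty}$, consistency in mass is possible if and only if $sp > 1$, and
Hartigan consistency is possible if and only if $sp > d$. Landmark linkage with
$k = \lceil \log^2 n \rceil$ and $m = \lceil \log n \rceil$ achieves each of them
whenever it is possible.
\label{cor:besov}
\end{cor}
\begin{proof}
We use the standard embeddings \citep{T83}: the spaces $B^s_{p,\infty}$ decrease
with $s$; $B^s_{p,\infty} \subset B^{s-d/p+d/p'}_{p',\infty}$ for $p' \geq p$;
and for $sp > d$ their members have H\"older continuous versions.

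If $sp > 1$, every density in $B^s_{p,\infty}$ lies in some $\F(p',t^{s'})$ with
$1/p' < s' < 1$. Take $p' = p$ if $p > 1$, and $p'$ close to $1$ otherwise.
Theorem~\ref{thm:main}(a) then applies. If $sp \leq 1$, apply
Theorem~\ref{thm:main}(b) with $\omega(t) = t^s$. The claims about Hartigan
consistency follow from Corollary~\ref{cor:general}(c) and
Theorem~\ref{thm:middle}(a).
\end{proof}

The last row of the table in the introduction comes from
Theorem~\ref{thm:middle}(b) and, for $sp>d$, from the Hartigan consistency of
robust single linkage under uniform continuity \citep{CDKL14}.

\section{Analysis of landmark linkage}

\subsection{Separation}

We use the following form of uniform convergence over balls.

\begin{lemma}[\citealp{CDKL14}, Lemma 4.1]
Let $k \geq d \log n$, and let $C_\delta$ be a suitable absolute constant times
$\log(2/\delta)$. With probability at least $1-\delta$, every ball $B$ has the
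following properties.
\begin{itemize}
\item If $n f(B) \geq C_\delta\, d \log n$, then $B$ contains a sample point.
\item If $n f(B) \geq k + C_\delta \sqrt{k d \log n}$, then $B$ contains at
least $k$ sample points.
\item If $n f(B) \leq k - C_\delta \sqrt{k d \log n}$, then $B$ contains fewer
than $k$ sample points.
\end{itemize}
\label{lemma:balls}
\end{lemma}

Call this event $E_o$. In the setting of Theorem~\ref{thm:finite}, call a pair
$(x,y)$ \emph{good} if $|w_r(x,y) - w(x,y)| \leq \epsilon$.

\begin{lemma}
Let $k$ and $r = r(\lambda+2\epsilon)$ be as in Theorem~\ref{thm:finite}. On
$E_o$, every good pair satisfies
$$
w(x,y) > \lambda + 4\epsilon \ \implies \ \ell(x,y) \leq r
\ \implies \ w(x,y) > \lambda .
$$
\label{lemma:edges}
\end{lemma}
\begin{proof}
We have $n f(B(z,r)) = k f_r(z)/(\lambda+2\epsilon)$. For a suitable $C_0$ we
also have $C_\delta \sqrt{k d \log n} \leq k\epsilon/(\lambda+2\epsilon)$. So
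$f_r(z) \geq \lambda+3\epsilon$ implies $r_k(z) \leq r$, which in turn implies
$f_r(z) > \lambda+\epsilon$. Apply this to every $z \in [x,y]$.
\end{proof}

We can now prove part 1 of Theorem~\ref{thm:finite}. Outside an event of
probability $\delta + (M+2)^2\kappa_\epsilon(r)$, the event $E_o$ holds and all
pairs among $X$, $Y$ and the landmarks are good. The interior vertices of a
simple path from $X$ to $Y$ in $G_r$ are landmarks, since other points have
degree at most one. Each edge of the path therefore has $w > \lambda$. By
Lemma~\ref{lemma:tree}(a), its two ends almost surely lie in a common cluster,
and hence so do $X$ and $Y$.

If $d = 1$, the edges of any path from $X$ to $Y$ cover $[X,Y]$, so that
$\ell(X,Y) \leq r$. In this case only the pair $(X,Y)$ needs to be good.

\subsection{Connectedness}
\label{sec:connectedness}

We first show that random points eventually traverse any cluster.

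\begin{proof}[Proof of Lemma~\ref{lemma:salience}]
Grow a set from $X$ as follows. Let $S_0 = N(X)$. Let
$S_i = S_{i-1} \cup N(Z_i)$ if $Z_i \in S_{i-1}$, and $S_i = S_{i-1}$ otherwise.
Define
$$
Q(S) \ = \ \int_S \int_{S^c} 1\{w(x,y) > \lambda\}\, f(x) f(y) \,dy\,dx .
$$
Given the past, the expected value of $f(S_i) - f(S_{i-1})$ is $Q(S_{i-1})$.
Hence $\sum_i \E\, Q(S_i) \leq 1$, and $Q(S_i) \to 0$ almost surely. By dominated
convergence, $S_\infty = \bigcup_i S_i$ has $Q(S_\infty) = 0$. By
Lemma~\ref{lemma:heights}, $f$ is positive at both ends of almost every pair
with $w > \lambda$. So $S_\infty$ is $\lambda$-closed.

Suppose $X$ lies in a cluster $C$. Almost surely $N(X)$ has positive measure and
lies in $C$ up to a null set. The minimality of $C$ then gives
$|C \setminus S_\infty| = 0$. If $Y \in C$ as well, the same holds for the sets
$S_i'$ grown from $Y$. Thus $f(S_i \cap S_i') > 0$ for some $i$, and almost
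surely a later point $Z_j$ falls in this intersection. This yields a $j$-chain
of height greater than $\lambda$, hence greater than $\lambda + 4\epsilon$ for
all small $\epsilon$. Bounded convergence finishes the proof.
\end{proof}

We turn to part 2 of Theorem~\ref{thm:finite}. Let the first $j$ anchors play
the role of $Z_1,\ldots,Z_j$. Discard an event of probability
$\delta + \gamma_{\lambda,\epsilon}(j) + (j+2)^2\kappa_\epsilon(r)$. By
Lemma~\ref{lemma:edges}, if $X$ and $Y$ share a cluster, there is then a sequence
$X, b_1, \ldots, b_t, Y$, where the $b_i$ are anchors and $t \geq 1$, with
$\ell \leq r$ on consecutive terms. In $G_r$, the anchors $b_1$ and $b_t$ are
connected, $X$ is joined to $a(X)$, and $Y$ is joined to $a(Y)$.

It remains to connect $a(X)$ to $b_1$ and $a(Y)$ to $b_t$. This is the purpose of
the relays. Say that a point $x$ \emph{spans} two distinct anchors $b,b'$ if
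$\ell(x,b) \leq r$ and $\ell(x,b') \leq r$. The function $r_k$ is invariant
under permutations of the sample. So for a fixed pair of anchors, the spanning
indicators of $X$ and of the $m^3$ relays are exchangeable. The probability that
$X$ is the only one of these points to span the pair is thus at most
$1/(m^3+1)$. The same holds for $Y$. By a union bound, except with probability
$2\binom{m}{2}/(m^3+1) \leq 1/m$, every pair of anchors spanned by $X$ or $Y$ is
also spanned by a relay, and is therefore connected in $G_r$. This completes the
proof of Theorem~\ref{thm:finite}.

\subsection{From pairs to clusters}

\begin{lemma}
Assume \eqref{eq:params}. Suppose that $d = 1$, or that
$m^6 \kappa_\epsilon(r(\mu)) \to 0$ for all $\epsilon,\mu > 0$. Then landmark
linkage is consistent in mass at $f$.
\label{lemma:mass}
\end{lemma}
\begin{proof}
Fix a cluster $C$ at level $\lambda$. Let $D$ be the minimum of
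$\#(\widehat C \triangle (C \cap X_n))$ over the output, and let $K$ be the
number of non-landmarks in $C$. Fix $\epsilon$, $\delta$ and $j$. Call an
ordered pair of distinct non-landmarks \emph{wrong} if it suffers one of the two
errors in Theorem~\ref{thm:finite}.

Take a non-landmark $x \in C$. Its component in $G_{r(\lambda+2\epsilon)}$
differs from $C \cap X_n$ only at landmarks and at points $y$ with $(x,y)$
wrong. Summing over $x$, we find that $KD$ is at most $nM$ plus the number of
wrong pairs. By symmetry and Theorem~\ref{thm:finite},
$$
\limsup_{n \to \infty}\ \E[KD]/n^2 \ \leq \ 2\delta + \gamma_{\lambda,\epsilon}(j).
$$
The left side does not depend on $\epsilon,\delta,j$, so it is zero by
Lemma~\ref{lemma:salience}. Since $K/n \to f(C) > 0$ in probability, we get
$D/n \to 0$ in probability.
\end{proof}

Part (a) of Corollary~\ref{cor:general} is now immediate. For (b), let $m_n^*$
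be the largest $i \leq n$ such that
$$
i^7 \sup\big\{\kappa_{1/i}(r) : r \leq i\,(k/n)^{1/d}\big\} \ \leq \ 1 .
$$
Then $m_n^* \to \infty$ by Lemma~\ref{lemma:salience}, and for fixed
$\epsilon,\mu$ we eventually have $\kappa_\epsilon(r(\mu)) \leq (m_n^*)^{-7}$. In
(c), $f_r \to f$ uniformly, so $\kappa_\epsilon(r) = 0$ for small $r$. The
Hartigan consistency in (c) is checked in the appendix.

\subsection{Smoothing along a random segment}

The next lemma is where the criterion \eqref{eq:dini} enters.

\begin{lemma}
Suppose $\Omega(1) < \infty$ and $f \in \F(p,\omega)$. Then $p > 1$, and for
each $\epsilon > 0$,
$$
\kappa_\epsilon(r) = O\big(\Omega(r)^c\big) \ \mbox{ as $r \to 0$},
\qquad \mbox{where } c = \min\{1, (p-1)/d^2\}.
$$
\label{lemma:kappa}
\end{lemma}
\begin{proof}
In this proof $\lesssim$ hides constants depending on $f,p,\omega,d,\epsilon$.
Concavity gives $\omega(t) \geq \omega(1)\,t$ on $[0,1]$. Hence $p > 1$, and
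$r^{1-1/p} \lesssim \Omega(r)$ for $r \leq 1$. It also gives
\begin{equation}
\omega(\rho)\,\rho^{-1/p} \ \lesssim \ \int_{\rho/2}^{\rho} \omega(t)\,t^{-1-1/p}\,dt ,
\label{eq:block}
\end{equation}
so that $\omega(\rho)^p \lesssim \rho$ for $\rho \leq 1$.

The difference $f_\rho - f$ is the mean of $f(\cdot+v)-f$ over $v\in B(0,\rho)$.
The weak gradient $\nabla f_\rho$ is $d/\rho$ times the mean of
$(f(\cdot+v)-f)\,v/\rho$ over the sphere $\|v\| = \rho$. Therefore
\begin{equation}
\|f_\rho - f\|_p \lesssim \omega(\rho),
\qquad
\|\nabla f_\rho\|_p \lesssim \omega(\rho)/\rho .
\label{eq:approx}
\end{equation}
Since $f_1$ is bounded and integrable, it follows that $f \in L^p$.

Let $\rho = \max\{r, \Omega(r)^{p/d^2}\}$, and take $r$ small enough that
$\rho \leq 1$. Let $R = \max\{1,\, 8\rho^{1-d}/(v_d\epsilon)\}$. Call a pair
\emph{bad} if $|w_r - w| > \epsilon$. We treat short and long bad pairs
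separately.

\smallskip
{\it Segments of length at most $R$.} For a continuous $h \in W^{1,p}$ and any
$u$, integrating the derivative of $|h|^p$ along $[x,x+u]$ and applying
H\"older's inequality gives
$$
\int \max_{[x,x+u]} |h|^p \, dx
\ \leq \ \|h\|_p^p + p\,\|u\|\, \|h\|_p^{p-1} \|\nabla h\|_p .
$$
Apply this to $h_i = f_{\rho_i} - f_{\rho_{i+1}}$, where $\rho_i = 2^{-i} r$. For
$\|u\| \leq R$, the right side is $\lesssim R\,\omega(\rho_i)^p/\rho_i$ by
\eqref{eq:approx}. By Lemma~\ref{lemma:heights},
$|w_r - w|(x,x+u) \leq \sum_{i \geq 0} \max_{[x,x+u]} |h_i|$ almost everywhere.
Minkowski's inequality and \eqref{eq:block} now give
$$
\int_{\|u\| \leq R} \int |w_r - w|^p(x,x+u) \,dx\,du
\ \lesssim \ R^{d+1}\, \Omega(r)^p
\ \lesssim \ \rho^{1-d^2}\, \Omega(r)^p \ \leq \ \rho .
$$
So the short bad pairs have Lebesgue measure $\lesssim \rho$. The density of
$(X,Y)$ is in $L^p$, so their probability is $\lesssim \rho^{1-1/p}$.

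\smallskip
{\it Segments longer than $R$.} The integral of $f_\rho$ along any line is at
most $2\rho^{1-d}/v_d$, because a line meets a ball of radius $\rho$ in length
at most $2\rho$. Hence $f_\rho \leq \epsilon/2$ on at least half of a long
segment. If its endpoints form a bad pair, then $\max(w,w_r) > \epsilon$, so
either $f$ or $f_r$ exceeds $\epsilon$ almost everywhere on it. Thus at least
half of the segment lies in
$$
A \ = \ \{|f - f_\rho| > \epsilon/2\} \cup \{|f_r - f_\rho| > \epsilon/2\}.
$$
By \eqref{eq:approx}, $|A| \lesssim \omega(\rho)^p \lesssim \rho$. For fixed $t$,
condition on whichever of $X,Y$ has the smaller coefficient in $(1-t)X+tY$. For
this point to lie in $A$, the other must fall in a set of measure at most
$2^d|A|$. This has probability $\lesssim \rho^{1-1/p}$. Integrating over $t$ and
using Markov's inequality, the long bad pairs also have probability
$\lesssim \rho^{1-1/p}$.

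\smallskip
Finally, $\rho^{1-1/p} = \max\{r^{1-1/p}, \Omega(r)^{(p-1)/d^2}\}
\lesssim \Omega(r)^c$.
\end{proof}

To obtain Theorem~\ref{thm:main}(a), note that concavity gives
$\Omega(ar) \leq a\,\Omega(r)$ for $a \geq 1$. Writing
$\Omega_n = \Omega((k/n)^{1/d})$, we find
$m^6 \kappa_\epsilon(r(\mu)) = O(\Omega_n^c \log^6(1/\Omega_n)) \to 0$, and
Lemma~\ref{lemma:mass} applies.

\section{Lower bounds}

In this section $d \geq 2$, and we write $z = (z_1,z')$ with
$z' = (z_2,\ldots,z_d)$. We work with unnormalized densities $g$, and quote
levels on the scale of $g$; the sample is drawn from $g/\!\int g$. Fix a smooth
even function $\phi: \R \to [0,1]$ that equals $1$ on $[-1/2,1/2]$ and has
support in $(-1,1)$.

\subsection{Three balls and a gate}

All our examples are modifications of one function, $g_0(z) = a(z_1)\,b(z')$.
Here $a$ and $b$ are compactly supported, take values in $[0,1]$, and have
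smooth square roots. The function $b$ equals $1$ on $B(0,1)$ and vanishes
outside $B(0,2)$. The function $a$ equals $1$ on $[-11,-9] \cup [-5,5]$, is at
least $1/2$ on $[-9,-5]$, and equals $1/2$ on $[-8,-6]$.

Let $B_1,B_2,B_3$ be the balls of radius $1/2$ around $-10e_1$, $-3e_1$ and
$3e_1$. A valley of height $1/2$ lies between $B_1$ and $B_2$. Between $B_2$ and
$B_3$ we will place a gate, on the hyperplane $H = \{z_1 = 0\}$.

Say that a set \emph{captures} $B_i$ if it contains more than half of
$B_i \cap X_n$. Define two events.
\begin{itemize}
\item $\Left$: some member of the output captures $B_1$ and $B_2$, but not $B_3$.
\item $\Right$: some member of the output captures $B_2$ and $B_3$, but not $B_1$.
\end{itemize}
These events are disjoint. Two sets that capture $B_2$ intersect and are
therefore nested, and the larger captures every ball that the smaller does.

Consider integrable functions $g: \R^d \to [0,1]$ that are continuous away from
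the origin and agree with $g_0$ on $\{|z_1| \geq 2\}$. Call $g$ \emph{shut} if it
vanishes on $H \setminus \{0\}$. Call it \emph{open} if it is continuous and
equals $1$ on a path from $B_2$ to $B_3$.

\begin{lemma}
Suppose a procedure is consistent at $g$ in either sense. If $g$ is shut, then
$\P(\Left) \to 1$. If $g$ is open, then $\P(\Right) \to 1$.
\label{lemma:gate}
\end{lemma}
\begin{proof}
We use Lemma~\ref{lemma:tree}(c). If $g$ is shut, $B_1 \cup B_2$ and $B_3$ lie
in two separated clusters at level $1/4$. If $g$ is open, $B_1$ and
$B_2 \cup B_3$ lie in two separated clusters at level $3/4$, since
$g \leq 1/2$ on $\{z_1 = -7\}$. Each ball has positive mass, so either notion of
consistency gives the claim.
\end{proof}

\subsection{No procedure converges below the threshold}

We first show that when the integral diverges, arbitrarily thin walls have
bounded cost. We will use the following consequence of concavity:
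$\min(1,s/t) \leq \omega(s)/\omega(t)$ for all $s,t > 0$.

\begin{lemma}
If $\Omega(1) = \infty$, there is a constant $C_1$ with the following property.
For each $0 < \tau \leq 1$ there is a smooth $\psi: \R \to [0,1]$, vanishing
outside $(-\tau,\tau)$, with $\psi(0) = 1$ and
$\|\psi(\cdot+v) - \psi\|_p \leq C_1\,\omega(|v|)$ for all $v$.
\label{lemma:spike}
\end{lemma}
\begin{proof}
The function $\phi_t = \phi(\cdot/t)$ satisfies
\begin{equation}
\|\phi_t(\cdot+v) - \phi_t\|_p \ \leq \ C\, t^{1/p-1} \min(|v|,t),
\label{eq:bump}
\end{equation}
with $C$ depending only on $\phi$. If $p = 1$, we can take $\psi = \phi_\tau$.

Let $p > 1$. By concavity,
$\omega(s) = a_0 s + \int \min(s,t)\, d\nu(t)$, where $a_0 \geq 0$ and
$\nu = -\omega''$ is a measure on $(0,\infty)$ with $\nu[\tau,\infty) < \infty$
for all $\tau>0$. The linear term and the range $t \geq \tau$ contribute $O(s)$
to $\omega(s)$, and so contribute a finite amount to $\Omega(1)$. Also,
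$\int_0^\infty \min(s,t)\, s^{-1-1/p}\, ds$ is a finite constant times
$t^{1-1/p}$. It follows that $\int_{(0,\tau)} t^{1-1/p}\, d\nu(t) = \infty$.

Choose $\tau' > 0$ so that $J = \int_{(\tau',\tau)} t^{1-1/p}\, d\nu(t)$ is at
least $1$, and set
$$
\psi \ = \ \frac{1}{J} \int_{(\tau',\tau)} t^{1-1/p}\, \phi_t \, d\nu(t).
$$
By \eqref{eq:bump},
$\|\psi(\cdot+v)-\psi\|_p \leq C \int \min(|v|,t)\, d\nu(t) \leq C\,\omega(|v|)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
We construct smooth, compactly supported functions $g_1,g_2,\ldots$, shut for
odd $j$ and open for even $j$. The first is $g_1(z) = g_0(z)(1-\phi(2z_1))$.

\smallskip
{\it The alternation.} Let $E_j$ be $\Left$ for odd $j$ and $\Right$ for even
$j$. Given $g_j$, Lemma~\ref{lemma:gate} provides $n_j > n_{j-1}$ such that
$E_j$ has probability at least $1-1/j$ on $n_j$ points from $g_j$. We will then
choose $g_{j+1}$ with
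\begin{equation}
\|g_{j+1} - g_j\|_1 \ \leq \ 2^{-j}/n_j .
\label{eq:invisible}
\end{equation}
The $g_j$ converge in $L^1$ to some $g$, and $\|g - g_j\|_1 \leq 2^{1-j}/n_j$.
All these functions have integral at least $|B_1|$. So the laws of $n_j$ points
from $g$ and from $g_j$ are within $O(2^{-j})$ in total variation. Under $g$,
therefore, $\P(\Left) \to 1$ along $n_1,n_3,\ldots$ and $\P(\Right) \to 1$ along
$n_2,n_4,\ldots$.

\smallskip
{\it Opening and shutting the gate.} Let $I = [-3e_1,3e_1]$. We maintain radii
$t_j$, with $t_1 = 1$, such that:
\begin{itemize}
\item for odd $j$, $g_j = 0$ on $H$ and $g_j = 1$ on $I \setminus B(0,t_j/2)$;
\item for even $j$, $g_j = 1$ on $I$ and $g_j = 0$ on $H \setminus B(0,t_j/2)$.
\end{itemize}
At step $j$ choose $\tau \leq \min\{t_j/8,\, \omega(t_j)^p\}$, and take $\psi$
from Lemma~\ref{lemma:spike}. Define
$$
\begin{array}{llll}
\mbox{$j$ odd:} & \beta_j(z) = \psi(z_2)\,\phi(\|z\|/t_j), &
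g_{j+1} = g_j + (1-g_j)\beta_j, & t_{j+1} = 2t_j; \\[3pt]
\mbox{$j$ even:} & \beta_j(z) = \psi(z_1)\,\phi(\|z\|/t_j), &
g_{j+1} = g_j(1-\beta_j), & t_{j+1} = 2\tau .
\end{array}
$$
Both steps preserve the stated properties. Since
$\|\beta_j\|_1 \leq 2\tau(2t_j)^{d-1}$, a small enough $\tau$ ensures
\eqref{eq:invisible}. We have $t_j \leq 2$ and $t_{j+2} \leq t_j/2$ for all $j$,
and step $j$ changes nothing outside $B(0,t_j)$. So $g$ is bounded, compactly
supported, smooth away from the origin, and shut. As $\P(\Left)$ does not tend
to one, Lemma~\ref{lemma:gate} shows that the procedure is consistent at $g$ in
neither sense.

\smallskip
{\it Membership in the class.} Write $\Delta_v h = h(\cdot+v) - h$. All our
functions take values in $[0,1]$, so in both steps
$|\Delta_v g_{j+1}| \leq |\Delta_v g_j| + |\Delta_v \beta_j|$ pointwise.
Differencing the two factors of $\beta_j$ in turn,
$$
\|\Delta_v \beta_j\|_p
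\ \leq \ C\, t_j^{(d-1)/p} \Big( \omega(\|v\|) + \tau^{1/p} \min(1, \|v\|/t_j) \Big)
\ \leq \ 2C\, t_j^{(d-1)/p}\, \omega(\|v\|),
$$
where $C$ does not depend on $j$. Because $d \geq 2$, these bounds are summable.
Fatou's lemma gives $\|\Delta_v g\|_p = O(\omega(\|v\|))$.
\end{proof}

If we allow unbounded support, the gate can move off to infinity instead of
shrinking to a point.

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Suppose there is such a procedure. We run the same alternation from the same
$g_1$, with different moves. Let $o_i = i\,e_2 \in H$. At the start of round
$i = 0,1,\ldots$, the current function $g_j$ is shut. There are also points
$y^-, y^+ \in B(o_i,1)$ joined to $B_2$ and $B_3$, respectively, by paths on
which $g_j = 1$. These paths avoid $H$. Initially $y^\pm = \pm e_1/2$.

To open the gate, replace $g_j$ by $g_j + (1-g_j)\beta$. Here $\beta$ is smooth
with values in $[0,1]$, equals $1$ on $[y^-,o_{i+1}] \cup [y^+,o_{i+1}]$, and
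is supported in a thin neighborhood of these segments. We take the neighborhood
thin enough that it lies in $B(o_i,2)$, meets $H$ only inside
$B(o_{i+1},1/2)$, and ensures \eqref{eq:invisible}.

To shut the gate, first choose the next $y^\pm$ on these two segments, in
$B(o_{i+1},1) \setminus H$. Then multiply the function by
$1 - \phi(z_1/\tau)\,\phi(\|z - o_{i+1}\|)$. The result vanishes on $H$. For
small $\tau$, \eqref{eq:invisible} holds, and the paths to the new $y^\pm$ are
unaffected, being compact and disjoint from $H$.

Round $i$ changes nothing outside $B(o_i,3)$. So the limit $g$ is $C^\infty$,
bounded, integrable and shut. But $\P(\Right) \to 1$ along a subsequence,
contradicting Lemma~\ref{lemma:gate}.
\end{proof}

\subsection{Between the two thresholds}

We finish with Theorem~\ref{thm:middle}. Let $\theta(u) = 1 - \phi(u/\eta)$,
where $\eta \leq 1/20$ is a small constant depending on $d$. Let
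$\zeta(s) = \phi(2s-2)$, which equals $1$ on $[3/4,5/4]$ and has support in
$(1/2,3/2)$. For a sequence $\sigma = (\sigma_j)_{j \geq 1}$ in $\{-1,0,1\}$,
define
$$
g^\sigma(z) \ = \ g_0(z)\;
\theta\Big( \frac{z_1}{\|z'\|} - \sum_{j \geq 1} \sigma_j\, \zeta(4^j\|z'\|) \Big),
$$
with $\theta(\pm\infty) = 1$. The terms of the sum have disjoint supports. Thus
$g^\sigma$ is $g_0$ cut by a wall whose thickness shrinks linearly toward the
origin, and $\sigma_j$ bends the wall at scale $4^{-j}$.

The second factor varies only where $|z_1| \leq 2\|z'\|$. So $g^\sigma$ is smooth
away from the origin, and its derivatives of order $q$ are $O(\|z\|^{-q})$. For
an integer $q > d/p$, splitting the integral at $\|z\| = 2q\|v\|$ gives
$$
\|\Delta_v^q g^\sigma\|_p^p
\ = \ O\Big( \|v\|^d + \|v\|^{qp} \int_{\|z\| > 2q\|v\|} \|z\|^{-qp}\, dz \Big)
\ = \ O(\|v\|^d).
$$
After normalization, each $g^\sigma$ is therefore in $\mathcal B$.

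\begin{proof}[Proof of Theorem~\ref{thm:middle}(a)]
Let the $\sigma_j$ be independent uniform signs. The balls $B_2$ and $B_3$ lie
on opposite sides of a continuous graph over $H$ on which $g^\sigma$ vanishes,
apart from the origin. So they lie in separated clusters $C$ and $C'$ at level
$1/4$.

On $U_j = B(4^{-j}e_2, 4^{-j-1})$ we have $g^\sigma = 1$ for every $\sigma$.
Moving parallel to $e_1$ shows that $U_j \subset C$ if $\sigma_j = 1$, and
$U_j \subset C'$ if $\sigma_j = -1$. Flipping $\sigma_j$ changes $g^\sigma$ only
inside $D_j = B(0,4^{1-j})$. It does not change $\int g^\sigma$, since for each
$z'$ it translates the wall within the region where $g_0 = 1$.

Take $n = 4^{jd}$. Let $A_j$ be the event that $D_j$ contains exactly one sample
point, that this point lies in $U_j$, and that $B_2$ and $B_3$ both contain
sample points. Both $U_j$ and $D_j$ have mass of order $1/n$. So
$\P(A_j) \geq c_0 > 0$ for all large $j$ and all $\sigma$. On $A_j$, the joint
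density of the sample does not depend on $\sigma_j$.

On this event no output is correct for both values of $\sigma_j$. It would need
one member containing the points of $U_j$ and $B_2$ but none of $B_3$, and
another containing the points of $U_j$ and $B_3$ but none of $B_2$. These are
neither nested nor disjoint. So the probability of failing to separate $C$ from
$C'$, averaged over $\sigma$, is at least $c_0/2$. By the reverse Fatou lemma,
there is a $\sigma$ for which its $\limsup$ over $j$ is at least $c_0/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:middle}(b)]
We exhibit two shut functions $g$ with the following property.
\begin{quote}
$(\ast)$ For all small $r$ there is a path-connected set
$\Gamma \supset B_2 \cup B_3$ such that $g = 1$ within distance $2r$ of $\Gamma$,
except in the slab $|z_1| \leq 200\eta r$.
\end{quote}

{\it The first example.} Take $g^\sigma$ with $\sigma = 0$, and
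$\Gamma = B_2 \cup [-3e_1,3e_1] \cup B_3$. Within $2r$ of the axis, the wall lies
in $|z_1| \leq 2\eta r$.

\smallskip
{\it The smooth example.} Let $z^\perp$ be $z$ with its second coordinate
removed. Let $\xi: \R \to [0,1]$ be smooth, equal to $0$ on $(-\infty,-1/2]$ and
to $1$ on $[0,\infty)$. Put $T(z) = \xi(z_2)\,\phi(e^{z_2}\|z^\perp\|)$ and
$$
\sqrt{g(z)} \ = \ \Big[ 1 - \big(1-\sqrt{g_0(z)}\big)\big(1-T(z)\big) \Big]\,
\theta(z_1 e^{z_2}).
$$
This attaches to $g_0$ an infinite funnel, split lengthwise by a wall. The
function $g$ is $C^\infty$, integrable and shut. For large $z_2$, the gradient of
$\sqrt g$ is $O(e^{z_2})$ and is supported on a cross-section of volume
$O(e^{-(d-1)z_2})$. So the Fisher information is finite when $d \geq 4$.

Let $\Gamma$ consist of $B_2$, $B_3$ and the following path. It runs along the
axis from $B_2$ to $-e_1/4$, and then along $t \mapsto -e^{-t}e_1/4 + t e_2$
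until $e^{-t} = 100r$. There it crosses $H$ parallel to $e_1$, and it returns
along the mirror image. Within $2r$ of $\Gamma$ the bracket equals $1$. The
factor $\theta$ differs from $1$ only near the crossing, and there only for
$|z_1| \leq \eta e^{-z_2} \leq 200\eta r$. This gives $(\ast)$.

\smallskip
{\it The behavior of the algorithms.} Choose $\eta$ so that the slab in $(\ast)$
fills less than a fifth of any ball of radius at least $r/10$. Take
$r = r(0.7/\!\int g)$, which tends to $0$. On $E_o$, for large $n$:
\begin{enumerate}
\item[(i)] $r_k \leq r$ within distance $r$ of $\Gamma$, since the $r$-ball
averages of $g$ there are at least $0.8$;
\item[(ii)] $r_k > r$ on $\{-7.5 \leq z_1 \leq -6.5\}$, since there they are at
most $1/2$;
\item[(iii)] $r_k > r/2$ everywhere, since $g \leq 1$;
\item[(iv)] every ball of radius $r/10$ centered on $\Gamma$ contains a sample
point, since $k/\log n \to \infty$.
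\end{enumerate}
Join any two sample points of $B_2 \cup B_3$ by a path in $\Gamma$. Mark points
on it at most $r/10$ apart, and replace each by a sample point as in (iv). By
(i), these points are all present at scale $r$. Consecutive ones are within
$0.3r$, so by (iii) they are adjacent in each of the graphs under
consideration. Thus one component contains $(B_2 \cup B_3) \cap X_n$. By (ii) it
contains no point of $B_1$, because edges have length at most $2r$.

Since $\delta$ is arbitrary, $\P(\Right) \to 1$. As $g$ is shut,
Lemma~\ref{lemma:gate} completes the proof.
\end{proof}

Properties (i), (ii) and (iv) also show that $\Right$ occurs if we join
\emph{all} pairs of sample points with $\ell \leq r$. Testing segments is thus
not enough on its own. The restriction to a few landmarks is what makes the
estimator consistent.

\section{Final remarks}

The threshold \eqref{eq:dini} is independent of the dimension, but our
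finite-sample bounds are not. They also depend on $f$ through $\gamma$, and we
claim no rate that is uniform over $\F(p,\omega)$. We have not tried to optimize
the number of relays or the exponent in Lemma~\ref{lemma:kappa}. What is the
minimax sample complexity once a bound on $\gamma$ is given?

Theorem~\ref{thm:main}(b) rules out any choice of $m$, even a data-dependent
one, that works for every density. It leaves room for choices that do better
than $\log n$ on easy densities, and these would matter in practice.

Finally, Definition~\ref{defn:cluster} is tied to Lebesgue measure. On an
unknown curved manifold, segments between sample points leave the support. We do
not know whether the same criterion governs that setting.

\appendix

\section{Proof details}

\subsection{Proof of Lemma~\ref{lemma:tree}}

(a) By Lemma~\ref{lemma:heights}, $V_\lambda$ lies in $\{f > \lambda\}$ up to a
null set, so it has finite measure. By Fubini's theorem, almost every pair with
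$w > \lambda$ lies in $V_\lambda \times V_\lambda$. Hence $V_\lambda$ is
$\lambda$-closed, and its $\lambda$-closed subsets form a $\sigma$-algebra on it
whose atoms are the clusters.

If $S$ is $\lambda$-closed, then $|N(x)| \leq |S|$ for almost every $x \in S$. A
nonatomic part of $V_\lambda$ could be partitioned into $\lambda$-closed sets of
arbitrarily small measure. It would then have $|N(x)| = 0$ almost everywhere,
and so it must be null. Thus the atoms exhaust $V_\lambda$. There are countably
many of them and each is $\lambda$-closed, which gives the second claim.

(b) We have $V_\lambda \subset V_{\lambda'}$, and every $\lambda'$-closed set is
$\lambda$-closed. So a cluster $C$ at level $\lambda$ meets each cluster at level
$\lambda'$ in a $\lambda$-closed set. That set is null or almost all of $C$.

(c) Let $U$ be the open set in question. For almost every pair, $f$ is
continuous on $[x,y]$ and the segment avoids the exceptional point, if there is
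one. Then $w(x,y) > \lambda$ exactly when $[x,y] \subset U$. So $V_\lambda = U$
up to a null set, and each component of $U$ is $\lambda$-closed. Moreover, the
indicator of a $\lambda$-closed set is almost everywhere constant on each ball
inside $U$, and hence on each component.

(d) Parametrize a pair by its line and two positions on that line. This
preserves null sets. On almost every line $f$ has an absolutely continuous
version, and $w(x,y) > \lambda$ exactly when $x$ and $y$ lie in one interval of
$\{f > \lambda\}$ for this version. So $S$ is $\lambda$-closed if and only if, on
almost every line, $1_S$ is almost everywhere constant on each such interval.

If this holds, then $h = (f-\lambda)_+ 1_S$ is absolutely continuous on almost
every line, with derivative bounded by $\|\nabla f\|$. Using $d$ linearly
independent directions gives $h \in W^{1,1}$. Conversely, if $h \in W^{1,1}$, then
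on almost every line $h/(f-\lambda)$ has a continuous $\{0,1\}$-valued version on
each such interval. It is therefore constant there.

\subsection{Hartigan consistency in Corollary~\ref{cor:general}(c)}

Let $C,C'$ be clusters at level $\lambda$ that lie in different clusters at level
$\lambda' < \lambda$. Put $\epsilon = (\lambda-\lambda')/12$,
$r = r(\lambda'+2\epsilon)$ and $r' = r(\lambda-4\epsilon) < r$. For large $n$,
every pair is good at both radii. On $E_o$, Lemma~\ref{lemma:edges} at levels
$\lambda'$ and $\lambda - 6\epsilon$ gives
$$
w > \lambda-8\epsilon \implies \ell \leq r \implies w > \lambda',
\qquad
w > \lambda-2\epsilon \implies \ell \leq r' \implies w > \lambda-6\epsilon .
$$
Let $D$ be the cluster at level $\lambda-6\epsilon$ containing $C$. It is bounded,
because a uniformly continuous density vanishes at infinity. Choose $\rho > 0$
so that $f$ varies by less than $\epsilon$ over distances up to $4\rho$. With
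probability tending to one, every point of $D$ is within $\rho$ of an anchor.

Any two landmarks in $D$ are then linked by a sequence of anchors with steps of
length at most $3\rho$. These segments stay within $4\rho$ of $D$ and have
$w > \lambda - 8\epsilon$. So all landmarks in $D$ are connected in $G_r$.

A non-landmark $x \in C$ has an anchor within $\rho$, and this pair has
$w > \lambda-2\epsilon$. Hence $\ell(x,a(x)) \leq r'$. It follows that $x$ is
joined to $a(x)$ in $G_r$, and that $a(x) \in D$. Thus $C \cap X_n$ lies in one
component of $G_r$, and likewise for $C'$. The two components are distinct,
since every edge of $G_r$ is a segment inside $\{f > \lambda'\}$. As $\delta$ is
arbitrary, the claim follows.

\end{document}
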